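# A dimension-dependent limit to Passty's theorem for best response dynamics with a smooth convex coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players with strongly convex costs $f,g$ alternately minimize $f(x)+g(y)+\beta_k\Psi(x,y)$, with fixed costs to move. The coupling $\Psi\ge0$ is convex with Lipschitz gradient, and $\beta_k$ increases to $+\infty$. Attouch and Czarnecki proposed this scheme as a discrete counterpart of their multiscale gradient system. For quadratic couplings, Passty's weighted means converge to the constrained minimizer whenever $\sum1/\beta_k=+\infty$. We show that this is false for general couplings, and that the admissible growth depends on the dimension $n\ge2$ of the first player's space. For $\beta_k=k(\log k)^\lambda$, consider all plays with bounded costs, started at any index. Their means all converge to the minimizer if and only if $\lambda\le2/(n+2)$, and their iterates all do so if and only if $\lambda\le0$. In infinite dimension both properties hold exactly when $\lambda<0$. For general regular schedules, a series test decides whether the minimizer must be a cluster point.

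**Key words:** best response; potential games; penalization; ergodic convergence; smooth convex interpolation.

## 1. Introduction

### 1.1. Setting

A *game* consists of the following data.

- $X,Y$ are real Hilbert spaces, and $z=(x,y)\in X\times Y$.
- $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ are closed, proper and $\mu$-strongly convex, with $\mu>0$. We set $\Phi(z)=f(x)+g(y)$.
- The coupling $\Psi:X\times Y\to\mathbb R^+$ is convex with $L$-Lipschitz gradient, and $C=\Psi^{-1}(0)$ meets $\operatorname{dom}\Phi$.

Let $\bar z$ be the minimizer of $\Phi$ on $C$. Fix $\alpha,\nu\ge0$ and a positive sequence $\beta_k\to+\infty$. The best response dynamic is

$$
(BR)\qquad
\begin{cases}
x_{k+1}=\operatorname{argmin}_x\ \{f(x)+\beta_k\Psi(x,y_k)+\frac\alpha2\|x-x_k\|^2\},\\[2pt]
y_{k+1}=\operatorname{argmin}_y\ \{g(y)+\beta_k\Psi(x_{k+1},y)+\frac\nu2\|y-y_k\|^2\}.
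\end{cases}
$$

This is Example 2 of Attouch and Czarnecki [3], who associate with it the system

$$
(MAG)\qquad \dot z(t)+\partial\Phi(z(t))+\beta(t)\nabla\Psi(z(t))\ni0 .
$$

When $\partial\Phi+N_C$ is maximal monotone, Theorem 4 of [3] gives $z(t)\to\bar z$ for every $\beta(t)\to+\infty$. The perspectives of [3] include the passage to discrete dynamics, and a Passty theorem for couplings other than $\frac12\|x-y\|^2$. We determine how far this can go for $(BR)$.

### 1.2. Plays and schedules

A *play* is a sequence $(z_k)_{k\ge k_0}$ satisfying $(BR)$, with arbitrary initial index and initial point. It is *bounded* if $\limsup\Phi(z_k)<+\infty$. This is automatic when $f$ and $g$ are bounded on their domains. The *Passty means* of a play are

$$
\hat z_N=\Big(\sum_{k\le N}\beta_k^{-1}\Big)^{-1}\sum_{k\le N}\beta_k^{-1}z_k .
$$

Put $\delta_k=k/\beta_k$. We use two regularity assumptions.

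- $(\mathcal R_1)$ For some $\kappa\ge1$ and all large $k$, $\ 1\le\beta_{k+1}/\beta_k\le1+\kappa/k$.
- $(\mathcal R_2)$ The sequence $(\delta_k)$ is eventually nonincreasing.

### 1.3. The key condition

The dimension enters through the condition

$$
(\Sigma_n)\qquad\sum_k\frac{k^{n/2}}{\beta_k^{\,1+n/2}}=+\infty .
$$

**Theorem 1.1.** *Assume $(\mathcal R_1)$ and $(\mathcal R_2)$, and let $2\le n<+\infty$. Consider the bounded plays of all games with $\dim X=n$ and $Y$ arbitrary.*

*(i) They all converge strongly to $\bar z$ if and only if $\beta_k=O(k)$.*

*(ii) They all have $\bar z$ as a strong cluster point if and only if $(\Sigma_n)$ holds. If $(\Sigma_n)$ fails, one of them stays in a closed half-space that does not contain $\bar z$.*

In the last case no averaging of the iterates can recover $\bar z$. For $\beta_k=k(\log k)^\lambda$, our results give the following necessary and sufficient conditions for convergence of all bounded plays in each class.

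| Class of games | $z_k\to\bar z$ | $\hat z_N\to\bar z$ |
|---|---|---|
| $\dim X=n$, $\ 2\le n<+\infty$ | $\lambda\le0$ | $\lambda\le 2/(n+2)$ |
| $\dim X=+\infty$ | $\lambda<0$ | $\lambda<0$ |

For quadratic couplings the exact condition for the means is $\lambda\le1$, in every dimension (Section 2.2).

*Interpretation of $(\Sigma_n)$.* Informally, between times $k$ and $2k$ the costs pull the players towards $\bar z$ by a distance of order $\delta_k$. To compensate, the sublevel sets of $\Psi$, viewed in the $n+1$ coordinates $(x,\Phi)$, must lose a cap of height $\delta_k$. This uses a volume of order $\delta_k^{1+n/2}$. Condition $(\Sigma_n)$ says that the total volume required is infinite.

### 1.4. Links with Passty's theorem and other work

For $\Psi=\frac12\|x-y\|^2$ and $\alpha=\nu=0$, $(BR)$ is Passty's scheme [10]. Its means converge weakly when $(1/\beta_k)\in\ell^2\setminus\ell^1$, under a qualification condition. Attouch, Bolte, Redont and Soubeyran [1] treat quadratic couplings with a constant weight. The closest positive result is due to Attouch, Cabot, Frankel and Peypouquet [2]. They take $\Psi=\frac12\|Ax-By\|^2$ and costs to move proportional to $\beta_k$, and obtain weak convergence when $1/\beta_k$ vanishes moderately slowly. These results, like the weak convergence theory of $(MAG)$ in [4], need no strong convexity and are independent of the dimension. The discrete ones use the quadratic form of $\Psi$.

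For a fixed smooth convex objective, Beck and Tetruashvili [6] give descent estimates for alternating minimization, of which Lemma 2.1(b) is a variant. Bolte and Pauwels [7] construct a nonconvergent alternating minimization sequence in the plane. Their example has no penalty parameter, and the sequence circles a set of minimizers. In our examples the solution is unique, and it can lie outside the closed convex hull of the play. We know of no earlier dimension-dependent threshold for $(BR)$.

### 1.5. Contents

Section 2 proves the convergence results and Section 3 constructs the counterexamples. Theorem 1.1 and the table follow by combining Theorems 2.1 and 3.1. Section 4 lists the cases left open.

## 2. Convergence and ergodic convergence results

**Theorem 2.1.** *Assume $(\mathcal R_1)$, and let $(z_k)$ be a play.*

*(i) If $\beta_k=o(k)$, then $z_k\to\bar z$ strongly.*

*Assume in addition that the play is bounded and that $\dim X\le n$, where $2\le n<+\infty$.*

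*(ii) If $\beta_k=O(k)$, then $z_k\to\bar z$ strongly.*

*(iii) If $\beta_k=O\big(k(\log k)^{2/(n+2)}\big)$, then, with $\pi_k=1/\beta_k$,*

$$
\sum_{k\le N}\pi_k\|z_k-\bar z\|^2=o\Big(\sum_{k\le N}\pi_k\Big).\tag{1}
$$

*In particular $\hat z_N\to\bar z$ strongly.*

*(iv) If $(\mathcal R_2)$ and $(\Sigma_n)$ hold, then (1) holds with $\pi_k=\delta_k^{n/2}/\beta_k$. In particular $\liminf\|z_k-\bar z\|=0$.*

### 2.1. Proof of Theorem 2.1

Normalize $\Phi(\bar z)=0$ and put $M_0=-\min\Phi$. After discarding finitely many indices, $(\mathcal R_1)$ holds for all $k$, $\beta_k\ge1$, and $\Phi(z_k)$ is finite. In this section $\lesssim$ denotes inequality up to a constant independent of the indices. Set

$$
E_k=\Phi+\beta_k\Psi,\qquad G_k=E_k(z_k),\qquad D_k=E_k(z_k)-E_k(z_{k+1}),\qquad e_k=\beta_k\Psi(z_{k+1}).
$$

Then $G_k\ge-M_0$, $D_k\ge0$, and

$$
G_{k+1}-G_k+D_k=(\beta_{k+1}-\beta_k)\Psi(z_{k+1})\le\kappa e_k/k.\tag{2}
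$$

**Lemma 2.1.**

*(a) $\min E_k\to0$, and $\|z_k-\bar z\|^2\le\frac4\mu G_k^++o(1)$.*

*(b) There is $s_k=(s_k^x,s_k^y)\in\partial E_k(z_{k+1})$ with $\|s_k\|^2\lesssim\beta_kD_k$ and $\|s_k^y\|^2\lesssim D_k$.*

*(c) There is $c\in(0,1]$ such that $D_k\ge2cG_k^+/\beta_k$ for all $k$.*

*Proof.* (a) The minimizer $z_k^*$ of $E_k$ satisfies

$$
E_k(z_k^*)+\tfrac\mu2\|z_k^*-\bar z\|^2\le E_k(\bar z)=0.
$$

Thus $(z_k^*)$ is bounded and $\Psi(z_k^*)\to0$. Its weak cluster points lie in $C$, so $\liminf\Phi(z_k^*)\ge0$. The same inequality now gives $z_k^*\to\bar z$ and $\min E_k\to0$. Conclude with $\frac\mu2\|z_k-z_k^*\|^2\le G_k-\min E_k$.

(b) Put $\zeta=\nabla\Psi(z_{k+1})-\nabla\Psi(x_{k+1},y_k)$. The optimality conditions of $(BR)$ give

$$
s_k:=\big(\beta_k\zeta^x-\alpha(x_{k+1}-x_k),\ -\nu(y_{k+1}-y_k)\big)\in\partial E_k(z_{k+1}).
$$

Recall that $\Psi(z')\ge\Psi(z)+\langle\nabla\Psi(z),z'-z\rangle+\frac1{2L}\|\nabla\Psi(z')-\nabla\Psi(z)\|^2$ for all $z,z'$. Using this and the optimality condition at each half-step, we obtain

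$$
D_k\ge\alpha\|x_{k+1}-x_k\|^2+\nu\|y_{k+1}-y_k\|^2+\frac{\beta_k}{2L}\|\zeta\|^2 .
$$

Both bounds follow.

(c) By strong convexity, $G_k-D_k=E_k(z_{k+1})-E_k(\bar z)\le\|s_k\|^2/(2\mu)\lesssim\beta_kD_k$. $\square$

The next lemma counts caps, a familiar device in the approximation of convex bodies (compare [8]).

**Lemma 2.2.** *Let $(S_j)_{j\ge j_0}$ be a nonincreasing sequence of nonempty compact convex subsets of $\mathbb R^{n+1}$. Put $d_j=\max_{P\in S_j}\operatorname{dist}(P,S_{j+2})$. Then $\sum_jd_j^{1+n/2}<+\infty$.*

*Proof.* Let $U$ be the closed ball centered at $0$ with radius $R>\operatorname{diam}S_{j_0}$. Suppose that $d_j>0$ is attained at $P$. Let $e$ be the unit vector pointing to $P$ from its projection on $S_{j+2}$. Then $S_{j+2}+U$ lies in the half-space $\langle\,\cdot-P,e\rangle\le R-d_j$.

Hence $(S_j+U)\setminus(S_{j+2}+U)$ contains a cap of $P+U$ of height $d_j$. This cap contains a cone of height $d_j$ and base radius $\sqrt{Rd_j}$. Therefore

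$$
d_j^{1+n/2}\lesssim\operatorname{vol}(S_j+U)-\operatorname{vol}(S_{j+2}+U),
$$

and the right-hand side telescopes. $\square$

**Lemma 2.3.** *Suppose that the play is bounded and $\dim X\le n$, with $2\le n<+\infty$. For each $\varepsilon>0$ there are $M>0$ and $r_k\ge0$ such that $\sum\delta_k^{n/2}r_k<+\infty$ and*

$$
G_{k+1}-G_k+\frac c{\beta_k}G_k^+\le\frac\varepsilon{\beta_k}+\frac M{k^2}+r_k.\tag{3}
$$

*Proof.* Choose $T\ge0$ with $\Phi(z_k)\le T$ for all $k$, and let $R$ be the diameter of $\{\Phi\le T\}$. Choose $j_0\in\mathbb Z$ with $\Psi\le2^{-j_0}$ on this set. For $j\ge j_0$ put

$$
S_j=\{(x,t):\ \text{there is }y\text{ with }\Phi(x,y)\le t\le T,\ \Psi(x,y)\le2^{-j}\}.
$$

These sets are finite-dimensional projections of nonempty weakly compact convex sets, so Lemma 2.2 applies.

Call $k$ *bad* if

$$
\frac{\kappa e_k}k>\frac{D_k}2+\frac\varepsilon{\beta_k}+\frac M{k^2}.\tag{4}
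$$

Set $r_k=\kappa e_k/k$ for bad $k$, and $r_k=0$ otherwise. Then (3) follows from (2) and Lemma 2.1(c).

For bad $k$, (4) gives $\|s_k^y\|^2\lesssim D_k\le2\kappa^2e_k^2/M$. Fix $M$ so large that $R\|s_k^y\|\le e_k/4$ for all bad $k$.

Let $k$ be bad, and define $j=j(k)$ by $2^{-j-1}<\Psi(z_{k+1})\le2^{-j}$. Since $(x_{k+1},\Phi(z_{k+1}))\in S_j$, there is $\tilde z\in\{\Phi\le T\}$ with

$$
\|\tilde x-x_{k+1}\|\le d_j,\qquad\Phi(\tilde z)\le\Phi(z_{k+1})+d_j,\qquad\Psi(\tilde z)\le\tfrac12\Psi(z_{k+1}).
$$

The subgradient inequality yields

$$
d_j-e_k/2\ge E_k(\tilde z)-E_k(z_{k+1})\ge-d_j\|s_k\|-e_k/4,
$$

so $e_k\le4d_j(1+\|s_k\|)$. By (4) and Lemma 2.1(b), we also have $1+\|s_k\|^2\lesssim e_k/\delta_k$. Together these give

$$
\delta_k^2\lesssim\delta_ke_k=k\Psi(z_{k+1})\lesssim d_j^2 .
$$

Thus at most $O(2^jd_j^2)$ bad indices satisfy $j(k)=j$. Since $n\ge2$, each of them has

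$$
\delta_k^{n/2}r_k=\kappa\,\delta_k^{n/2-1}\Psi(z_{k+1})\lesssim d_j^{n/2-1}2^{-j}.
$$

Consequently $\sum_k\delta_k^{n/2}r_k\lesssim\sum_jd_j^{1+n/2}<+\infty$. $\square$

**End of the proof of Theorem 2.1.** In case (i), use $e_k\le G_k+M_0$ and $1/k=o(1/\beta_k)$ in (2). With Lemma 2.1(c), this gives (3) for large $k$, with $M=r_k=0$. In case (ii), $\inf\delta_k>0$, so (3) holds with $\sum r_k<+\infty$. In both cases

$$
G_{k+1}^+\le(1-c/\beta_k)G_k^++\varepsilon/\beta_k+\text{a summable term},
$$

and $\sum1/\beta_k=+\infty$. Hence $\limsup G_k^+\le\varepsilon/c$ for every $\varepsilon>0$, and Lemma 2.1(a) concludes.

In case (iii), $\delta_k^{n/2}\gtrsim(\log k)^{-n/(n+2)}$. Kronecker's lemma gives $\sum_{k\le N}r_k=o\big((\log N)^{n/(n+2)}\big)$, whereas $\sum_{k\le N}\pi_k\gtrsim(\log N)^{n/(n+2)}$. Summing (3), we obtain

$$
c\sum_{k\le N}\pi_kG_k^+\le(\varepsilon+o(1))\sum_{k\le N}\pi_k.\tag{5}
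$$

In case (iv), multiply (3) by the nonincreasing factor $\delta_k^{n/2}$ and sum. Since $G_k+M_0\ge0$, summation by parts bounds $\sum_{k\le N}\delta_k^{n/2}(G_k-G_{k+1})$ from above, uniformly in $N$. Thus $(\Sigma_n)$ again gives (5). In both cases, (1) follows from (5) and Lemma 2.1(a). $\square$

### 2.2. Comparison with quadratic couplings

Let $\Psi=\frac12\|Ax-By\|^2$ with $A,B$ bounded linear operators, and let $\beta_k$ be nondecreasing. The Lyapunov argument of [1, 2] adapts as follows. Put

$$
V_k(z)=\|B(y-\bar y)\|^2+\beta_k^{-1}\big(\alpha\|x-\bar x\|^2+\nu\|y-\bar y\|^2\big).
$$

Testing the two optimality conditions at $\bar z$ and expanding the squares gives

$$
\mu\|z_{k+1}-\bar z\|^2+2E_k(z_{k+1})\le\beta_k\big(V_k(z_k)-V_k(z_{k+1})\big).
$$

Divide by $\beta_k$ and sum, using $V_{k+1}\le V_k$ and $\min E_k\to0$. This proves (1) with $\pi_k=1/\beta_k$ whenever $\sum1/\beta_k=+\infty$.

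This condition is also necessary. Take $f=g=\frac12|\cdot|^2$ on $\mathbb R$, $\Psi=\frac12(x-y)^2$, and positive initial data. Then $\min(x_{k+1},y_{k+1})\ge(1+1/\beta_k)^{-2}\min(x_k,y_k)$, which stays away from $0$ if $\sum1/\beta_k<+\infty$.

## 3. Counterexamples

**Theorem 3.1.** *Let*

- *$(\beta_k)$ satisfy $(\mathcal R_1)$ and $(\mathcal R_2)$;*
- *$\dim X\ge2$ and $Y=X\times\mathbb R$, with elements $y=(w,\tau)$;*
- *$f(x)=\frac12\|x\|^2$ and $g(w,\tau)=\frac12\|w\|^2+\frac12(\tau+K)^2$, with $K$ sufficiently large.*

*In each case below there are a coupling $\Psi$ and a bounded play, started at a sufficiently large index, with the stated property.*

*(i) If $\beta_k/k\to+\infty$: $\ \limsup\|x_k\|=1$ and $\liminf\|x_k\|\le\frac12$.*

*(ii) If $\dim X=n<+\infty$ and $(\Sigma_n)$ fails: $\ \tau_k\ge\frac14$ for every $k$, while $\bar\tau\le0$.*

*(iii) If $\dim X=+\infty$: the conclusion of (ii) holds with no further assumption.*

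We prescribe the play first and then find a coupling that produces it. The players turn around an axis while their remaining coordinates follow a much slower curve. The coupling exists provided that successive turns stay sufficiently far apart.

### 3.1. Spirals

Write $X=\mathbb R^2\times X'$. Given $\eta>0$ and $k_0$, a *spiral* consists of

- a locally Lipschitz function $\omega:\mathbb R^+\to(0,\eta]$;
- a locally Lipschitz curve $p=(\rho,\xi):\mathbb R^+\to(0,2]\times X'$ with $\|\xi\|\le\rho$;
- a locally finite partition of $\mathbb R^+$ into intervals $[\Theta_q,\Theta_{q+1})$, called *sweeps*, the last of which, if any, is unbounded.

We define the angles

$$
\theta_{k_0}=0,\qquad\theta_{k+1}=\theta_k+\frac{\omega(\theta_k)}{10k},
$$

which tend to $+\infty$. We require the following properties.

- **(S1)** $0\le-\omega'\le\omega$ and $\|p'\|\le\omega\rho$ almost everywhere.
- **(S2)** If $\theta$ and $\theta'\ge\theta+6$ lie in one sweep, then $\|p(\theta')-p(\theta)\|\ge3\omega(\theta)\rho(\theta)$.
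- **(S3)** $\sum_q\omega(\Theta_q)^2\le\eta^2$.
- **(S4)** $\sup_k\delta_k/\omega(\theta_k)^2<+\infty$.

Write $\omega_k,p_k,\rho_k,\xi_k$ for the values at $\theta_k$, and put

$$
m_k=(\rho_k\cos\theta_k,\ \rho_k\sin\theta_k,\ \xi_k)\in X.
$$

**Proposition 3.1.** *In the setting of Theorem 3.1, there are $\eta>0$ and $k_0$ with the following property. For every spiral there are numbers $h_k\in[0,\frac14]$ and a coupling $\Psi$ with $\Psi(0)=0$ such that*

$$
x_k=m_k,\qquad y_k=(m_k,\tau_k),\qquad\tau_k=\tfrac12\|m_k\|^2-h_k\qquad(k\ge k_0)
$$

*is a play.*

### 3.2. Proof of Proposition 3.1

Except where indicated, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ now depend only on $\kappa,\alpha,\nu$. We take $K$ large, $\eta\le1/32$ small, and $k_0$ large, independently of the spiral. In particular, $(\mathcal R_1)$ and $(\mathcal R_2)$ hold from $k_0-1$ on.

Define

$$
h_k=64\sum_q\omega(\Theta_q)^2\,\big|[\theta_k,+\infty)\cap[\Theta_{q+1}-2,\Theta_{q+1}+2]\big|,
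$$

where the sum is over bounded sweeps and $|\cdot|$ denotes length. By (S3), $h_k\downarrow0$ and $h_k\le256\eta^2\le\frac14$. Also $|\tau_k|\le4$ and $|\tau_{k+1}-\tau_k|\lesssim\eta/k$. Put

$$
\phi_k=\frac{\omega_k}{10k},\qquad\Delta_k=m_{k+1}-m_k,\qquad t_k=2\omega_k\rho_k(-\sin\theta_k,\cos\theta_k,0),
$$

$$
b_k=\frac{K+\tau_k+\nu(\tau_k-\tau_{k-1})}{\beta_{k-1}},\qquad Q_k=b_k\omega_k^2\rho_k^2,
$$

with the conventions $\tau_{k_0-1}=\tau_{k_0}$ and $\Delta_{k_0-1}=0$.

We have $b_k\asymp K/\beta_k$. The assumptions on $\beta_k$ and (S1) give

$$
\frac{0.9}k\le\log\frac{b_k}{b_{k+1}}\le\frac{2\kappa}k,\qquad 0\le\log\frac{\omega_k}{\omega_{k+1}}\le\phi_k,\qquad\Big|\log\frac{\rho_{k+1}}{\rho_k}\Big|\le\omega_k\phi_k .
$$

Let $\sigma_k$ denote any one of $b_k$, $Q_k$, $Q_k/\omega_k$. For $k\ge l$ it follows that

$$
(l/k)^{6\kappa}\le\sigma_k/\sigma_l\le(l/k)^{1/2},\qquad(l/k)^{1/4}\le\rho_k/\rho_l\le(k/l)^{1/4}.\tag{6}
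$$

Next, $\|p\|\le\sqrt2\rho$, and

$$
2\langle m_k,\Delta_k\rangle=\|p_{k+1}\|^2-\|p_k\|^2-\|\Delta_k\|^2,\qquad\langle t_k,\Delta_k\rangle=2\omega_k\rho_k\rho_{k+1}\sin\phi_k.
$$

With (S1) and $k_0$ large, we obtain

$$
\|\Delta_k\|\lesssim\frac{\omega_k\rho_k}k,\qquad|\langle m_k,\Delta_k\rangle|\le\tfrac32\omega_k\rho_k^2\phi_k,\qquad\langle t_k,\Delta_k\rangle\ge\tfrac74\omega_k\rho_k^2\phi_k.\tag{7}
$$

We first prescribe the coupling on the subspace $x=w$. Its gradient and value at $y_k$ will be

$$
\gamma_k=b_k(m_k-t_k,-1),\qquad\psi_k=a_k+\sum_{s\ge k}b_s(h_s-h_{s+1}),\qquad\text{where }a_k=\sum_{s\ge k}\frac{Q_s}{5s}.
$$

By (6), $c_0Q_k\le a_k\le Q_k$ for some $c_0>0$ depending only on $\kappa$.

For any two indices $i,j\ge k_0$ we write

$$
l=\min(i,j),\qquad l'=\max(i,j),\qquad u=\min\{1,(l'-l)/l\}.
$$

**Lemma 3.1.** *The quantity $B_{ij}=\psi_i-\psi_j-\langle\gamma_j,y_i-y_j\rangle$ satisfies $B_{ij}\gtrsim Q_lu^2$.*

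*Proof.* Put $\phi=\theta_i-\theta_j$. Expanding the definitions gives

$$
B_{ij}=a_i-a_j+H_{ij}+b_j\Big[\tfrac12\|p_i-p_j\|^2+\rho_i\rho_j(1-\cos\phi+2\omega_j\sin\phi)\Big],\tag{8}
$$

where $H_{ij}=\sum_{s=l}^{l'-1}|b_s-b_j|(h_s-h_{s+1})\ge0$. We derive two lower bounds from (8).

First, $a_s-a_{s+1}=(2Q_s/\omega_s)\phi_s$ and $Q_s/\omega_s$ decreases. Hence $a_i-a_j\ge-2b_j\omega_j\rho_j^2\phi$, for either order of $i,j$. If $|\phi|\le6$, then $1-\cos\phi\gtrsim\phi^2$ and $|\log(\rho_i/\rho_j)|\le\eta|\phi|$, so $\rho_i\sin\phi-\rho_j\phi=O(\rho_j\phi^2)$. Moreover $|\phi|\gtrsim\omega_lu$, since $\omega_s\asymp\omega_l$ for $l\le s\le2l$. For small $\eta$ we get

$$
B_{ij}\gtrsim b_j\rho_j^2\phi^2\gtrsim b_j\rho_j^2\omega_l^2u^2\qquad\text{if }|\phi|\le6.\tag{9}
$$

Second, for every $\phi$ we have $1-\cos\phi+2\omega_j\sin\phi\ge-2\omega_j^2$. From $\rho_i\le\rho_j+\|p_i-p_j\|$ we deduce

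$$
2\omega_j^2\rho_i\rho_j\le(2+\eta)\omega_j^2\rho_j^2+\eta\|p_i-p_j\|^2.
$$

Together with $a_j\le Q_j$, this gives, for all $i,j$,

$$
B_{ij}\ge a_i+H_{ij}+0.45\,b_j\|p_i-p_j\|^2-3.05\,Q_j.\tag{10}
$$

*Case $i<j$.* Fix $N\ge1$ with $3.05N^{-1/2}\le c_0/2$. If $j>Ni$, then (6) and (10) give $B_{ij}\ge c_0Q_i/2$. If $j\le Ni$, then $|\phi|\le\eta N/10\le6$ for small $\eta$, and (9) and (6) give the result.

*Case $i>j$ and $\phi\le6$.* The result is (9).

*Case $i>j$ and $\phi>6$.* If $\theta_i,\theta_j$ lie in one sweep, then (S2) and (10) give $B_{ij}\ge Q_j$.

Otherwise $\Theta_q\le\theta_j<\Theta_{q+1}\le\theta_i$ for some $q$. Since $\theta_{2j}\le\theta_j+1$, the interval $[\theta_{2j},\theta_i]$ meets $[\Theta_{q+1}-2,\Theta_{q+1}+2]$ in length at least $1$. Therefore

$$
H_{ij}\ge(b_j-b_{2j})(h_{2j}-h_i)\ge\tfrac14b_j\cdot64\,\omega_j^2\ge4Q_j,
$$

and (10) concludes. $\square$

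The partial gradients in $x$ are dictated by $(BR)$. At $(x_k,y_k)$ and at $(x_{k+1},y_k)$ they will be, respectively,

$$
v_k^0=b_k(m_k-t_k)+\frac{m_k+\nu\Delta_{k-1}}{\beta_{k-1}},\qquad v_k^1=-\frac{m_{k+1}+\alpha\Delta_k}{\beta_k}.
$$

**Lemma 3.2.** *For $\iota\in\{0,1\}$ and all indices,*

*(a) $\|v_k^\iota\|\lesssim b_k\rho_k$ and $\|v_i^\iota-v_j^\iota\|+\|\gamma_i-\gamma_j\|\lesssim b_lu$;*

*(b) $|\langle v_i^\iota-v_j^\iota,\Delta_i\rangle|\lesssim K^{-\iota}Q_lu/l$;*

*(c) $|\langle v_k^1,\Delta_k\rangle|\lesssim Q_k/(Kk)$ and $\langle v_k^1-v_k^0,\Delta_k\rangle\ge Q_k/(50k)$.*

*Proof.* The first bound in (a) is immediate. By (6), (7) and $\|t_{k+1}-t_k\|\lesssim\omega_k\rho_k/k$,

$$
v_{k+1}^\iota-v_k^\iota=K^{-\iota}\frac{b_k}k\big(O(1)\,m_k+O(\omega_k\rho_k)\big),\qquad\|\gamma_{k+1}-\gamma_k\|\lesssim\frac{b_k}k,\tag{11}
$$

where $O(1)$ is a scalar. We shall use

$$
\sum_{k=l}^{l'-1}\frac1k\Big(\frac lk\Big)^{1/4}\lesssim u.\tag{12}
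$$

Summing (11), with (6) and (12), proves (a).

For $k\ge l$, (6) and (7) give $\omega_k\rho_k+\|m_k-m_l\|\lesssim\omega_l\rho_l(k/l)^{1/4}$. Write $m_k=m_i+(m_k-m_i)$, and use (7) and $(i/l)^{1/2}/i\le1/l$. This gives

$$
|\langle m_k,\Delta_i\rangle|+\omega_k\rho_k\|\Delta_i\|\lesssim\frac{\omega_l^2\rho_l^2}l\Big(\frac kl\Big)^{1/4}.
$$

Take the scalar product of (11) with $\Delta_i$ and use $b_k\le b_l(l/k)^{1/2}$. Summing by (12) proves (b).

Finally, (7) gives the first bound in (c), as well as

$$
\langle v_k^1-v_k^0,\Delta_k\rangle=b_k\langle t_k-m_k,\Delta_k\rangle+O\Big(\frac{Q_k}{Kk}\Big)\ge\Big(\frac1{40}-O\Big(\frac1K\Big)\Big)\frac{Q_k}k .
$$

It remains to take $K$ large. $\square$

We use the following theorem of Azagra and Mudarra [5, Theorem 1.3]. For finite sets it is also due to Taylor, Hendrickx and Glineur [11], who use it to construct worst cases of algorithms.

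**Interpolation theorem.** *Assign a value $F(P)$ and a vector $W(P)$ to each point $P$ of a subset of a Hilbert space. Suppose that, for some $\Lambda>0$ and all $P,P'$ in this subset,*

$$
\mathcal B(P,P'):=F(P)-F(P')-\langle W(P'),P-P'\rangle\ge\frac1{2\Lambda}\|W(P)-W(P')\|^2.\tag{13}
$$

*Then $F$ extends to a convex function on the whole space whose gradient is Lipschitz and extends $W$.*

Put $J_k=\varepsilon Q_k/k$, where $0<\varepsilon\le1/100$ is small and depends only on $\kappa,\alpha,\nu$. In $X\times Y$ we prescribe the following data.

| Point | $F$ | $W$ |
|---|---|---|
| $0$ | $0$ | $0$ |
| $P_k^0=(0,y_k)$ | $\psi_k$ | $(v_k^0,\gamma_k)$ |
| $P_k^1=(\Delta_k,y_k)$ | $\psi_k+\langle v_k^1,\Delta_k\rangle-J_k$ | $(v_k^1,\gamma_k)$ |

**Lemma 3.3.** *These data satisfy (13) for some $\Lambda$, which may depend on $K$ and on the spiral.*

*Proof.* Direct substitution gives

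$$
\begin{aligned}
\mathcal B(P_i^0,P_j^0)&=B_{ij},\\
\mathcal B(P_i^1,P_j^1)&=B_{ij}+\langle v_i^1-v_j^1,\Delta_i\rangle+J_j-J_i,\\
\mathcal B(P_i^0,P_j^1)&=B_{ij}+J_j,\\
\mathcal B(P_i^1,P_j^0)&=B_{ij}+\big(\langle v_i^1-v_i^0,\Delta_i\rangle-J_i\big)+\langle v_i^0-v_j^0,\Delta_i\rangle .
\end{aligned}
$$

By (6), $|J_i-J_j|\lesssim\varepsilon Q_lu/l$. Also $u/l\le u^2$, since $u=0$ or $u\ge1/l$. For $K$ large and $\varepsilon$ small, Lemmas 3.1 and 3.2(b) therefore give

$$
\mathcal B(P_i^\iota,P_j^\iota)\gtrsim Q_lu^2.\tag{14}
$$

For $s\in\{i,j\}$ we have $Q_lu^2+Q_s/s\gtrsim Q_l(u^2+1/l)$. This is clear if $u=1$, and follows from (6) otherwise. In the fourth identity, the middle term is at least $Q_i/(100i)$ by Lemma 3.2(c). The last term is $O(Q_lu/l)$. It is absorbed for large $k_0$, because $2u/l\le l^{-1/2}(u^2+1/l)$. Thus

$$
\mathcal B(P_i^\iota,P_j^{1-\iota})\gtrsim Q_l(u^2+1/l).\tag{15}
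$$

For pairs involving the origin, use $\langle\gamma_k,y_k\rangle=b_k(\frac12\|m_k\|^2+h_k)$ and $\psi_k\le Q_k+b_kh_k$. We find

$$
\begin{aligned}
\mathcal B(P_k^\iota,0)&\ge c_0Q_k-O(Q_k/k)\gtrsim Q_k,\\
\mathcal B(0,P_k^\iota)&\ge\langle\gamma_k,y_k\rangle-\psi_k\ge\tfrac12b_k\rho_k^2-Q_k\ge Q_k.
\end{aligned}\tag{16}
$$

By Lemma 3.2(a), the squared differences of $W$ in (14), (15) and (16) are, respectively,

$$
O(b_l^2u^2),\qquad O(b_l^2u^2+b_l^2\rho_l^2),\qquad O(b_k^2).
$$

Now $kb_k/\omega_k^2\asymp K\delta_k/\omega_k^2$ is bounded by (S4), and $\inf_kk\rho_k^2>0$ by (6). Hence, for some $\Lambda'$ depending on $K$ and on the spiral,

$$
b_k^2\rho_k^2\le\Lambda'Q_k/k,\qquad b_k^2\le\Lambda'Q_k.
$$

Comparison with (14)–(16) proves (13). $\square$

**End of the proof of Proposition 3.1.** Inequality (13) forces any coinciding points to carry the same data, so the interpolation theorem applies. Extend $F$ and put

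$$
\Psi(x,y)=F(x-w,y),\qquad y=(w,\tau).
$$

This function is convex with Lipschitz gradient. It vanishes at $0$ together with its gradient, so $\Psi\ge0$. By construction,

$$
\nabla_x\Psi(x_{k+1},y_k)=v_k^1=-\frac{\nabla f(x_{k+1})+\alpha(x_{k+1}-x_k)}{\beta_k},
$$

$$
\nabla_y\Psi(x_{k+1},y_{k+1})=\gamma_{k+1}-(v_{k+1}^0,0)=-\frac{\nabla g(y_{k+1})+\nu(y_{k+1}-y_k)}{\beta_k}.
$$

These are the optimality conditions of the two strongly convex problems in $(BR)$. $\square$

### 3.3. Proof of Theorem 3.1

The plays of Proposition 3.1 are bounded. Since $\Psi(0)=0$, we have $\Phi(\bar z)\le\Phi(0)=K^2/2$, and hence $\bar\tau\le0$. If $\rho\ge1$ everywhere, then $\tau_k\ge\frac14$ for all $k$. It remains to construct suitable spirals.

**Proof of (iii).** As in Hundal's example [9], we travel slowly through an orthonormal sequence. Take $\omega=\eta$, $\rho=1$ and a single sweep. Let $\xi$ follow, at speed $\eta$, the polygonal line joining successive vectors of an orthonormal sequence of $X'$.

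Consecutive edges meet at angle $\pi/3$. So two points on the same edge or on consecutive edges are at distance at least half the length of the arc between them. Points on other pairs of edges are at distance at least $1$. This proves (S2). Properties (S1) and (S3) are clear, and (S4) holds because $(\delta_k)$ is bounded.

**A common construction for (i) and (ii).** We concatenate *loops*, indexed by $r\ge0$. Each loop consists of two sweeps, starts and ends at $p=(1,0)$, and has angular length at least $2$. Loop $r$ has a parameter $\Omega_r$, with $\Omega_{-1}=\Omega_0\le\eta$ small.

On the first unit interval of loop $r$, $\omega$ passes exponentially from $\Omega_{r-1}$ to $\Omega_r$. It equals $\Omega_r$ on the rest of the loop. Put $M=\delta_{k_0}/\Omega_0^2$, and define

$$
\Omega_{r+1}=\begin{cases}0.9\,\Omega_r&\text{if loop }r\text{ contains some }\theta_k\text{ with }\delta_k\le M(0.9\,\Omega_r)^2,\\ \Omega_r&\text{otherwise.}\end{cases}
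$$

On loop $r$ we have $\Omega_r\le\omega\le\frac{10}9\Omega_r$ and $0\le-\omega'\le\omega$. Since $(\delta_k)$ is nonincreasing, induction gives $\delta_k\le M\Omega_r^2$ whenever $\theta_k$ lies in loop $r$. Thus (S4) holds. For (S3), it suffices that $\sum_r\Omega_r^2\to0$ as $\Omega_0\to0$.

**Proof of (i).** Take $\xi=0$. On the first sweep of loop $r$, let $\rho'=-\Omega_r\rho$. Continue until $\rho\le\frac12$ and some $\theta_k$ with $\delta_k\le M(0.9\,\Omega_r)^2$ has been passed. This happens because $\delta_k\to0$. On the second sweep, let $\rho'=\Omega_r\rho$ until $\rho=1$.

Property (S1) holds. For $\theta'\ge\theta+6$ in one sweep,

$$
|\rho(\theta')-\rho(\theta)|\ge(1-e^{-6\Omega_r})\rho(\theta)\ge4\Omega_r\rho(\theta),
$$

which gives (S2). Here $\Omega_r=0.9^r\Omega_0$, so (S3) holds for small $\Omega_0$. Since $\theta_{k+1}-\theta_k\to0$, the sequence $\|x_k\|=\rho_k$ has upper limit $1$ and lower limit at most $\frac12$.

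**Proof of (ii).** Now $p$ takes values in $\mathbb R^{n-1}$. For loop $r$ consider the grid

$$
(1,0)+6\Omega_r\{0,\dots,N_r\}^{n-1},\qquad N_r=\Big\lfloor\frac1{60n\Omega_r}\Big\rfloor\ge1 .
$$

On the first sweep, $p$ follows at speed $\Omega_r$ a path along grid edges that visits every vertex exactly once, row by row. On the second sweep it retraces this path. Then $1\le\rho\le1.1$ and $\|\xi\|\le0.1$, and (S1) holds.

Consecutive edges are collinear or perpendicular, and disjoint edges are at distance at least $6\Omega_r$. Hence, for $\theta'\ge\theta+6$ in one sweep,

$$
\|p(\theta')-p(\theta)\|\ge6\Omega_r/\sqrt2\ge3\omega(\theta)\rho(\theta),
$$

which is (S2).

In the following estimates, constants depend only on $n$. Loop $r$ has angular length $12\big((N_r+1)^{n-1}-1\big)\gtrsim\Omega_r^{1-n}$. By the definition of the angles,

$$
\sum_{\theta_k\in\text{loop }r}\frac1k\gtrsim\Omega_r^{-n}.
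$$

If $\Omega_{r+1}=\Omega_r$, then $\delta_k>0.81M\Omega_r^2$ throughout loop $r$, so

$$
\sum_{\theta_k\in\text{loop }r}\frac{\delta_k^{1+n/2}}k\gtrsim M^{1+n/2}\Omega_r^2 .
$$

The parameters of the remaining loops form a geometric progression. Therefore

$$
\sum_r\Omega_r^2\lesssim\Omega_0^2+\frac{\Omega_0^{n+2}}{\delta_{k_0}^{1+n/2}}\sum_{k\ge k_0}\frac{\delta_k^{1+n/2}}k .
$$

The last series is the one in $(\Sigma_n)$, and it converges by assumption. Thus (S3) holds for small $\Omega_0$. $\square$

## 4. Perspectives

The following questions are not settled here.

- **Smaller spaces.** When $\dim X=1$, Theorem 2.1 applies with $n=2$, but we have no matching example. Our finite-dimensional examples also use $\dim Y=n+1$, and the threshold for smaller $Y$ remains to be found.
- **Boundedness.** We do not know in which cases it can be removed from Theorem 2.1(ii)–(iv).
- **More regular couplings.** Our couplings depend on the schedule, and we only prove that they have Lipschitz gradients. Does Passty's condition $\sum1/\beta_k=+\infty$ suffice for analytic or semialgebraic couplings?
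- **Growing costs to move.** The construction uses fixed $\alpha,\nu$. It does not cover costs to move proportional to $\beta_k$, as in [2].
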